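\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
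\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{Near-minimax tests for relevant differences in Fr\'echet variances of persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately Fr\'echet variances of random persistence diagrams can be estimated and compared in the Wasserstein metric $W_r$, $2<r<\infty$. The diagrams are finite and may come from any filtration. We assume a bounded fourth moment of the total persistence and a bounded weighted moment of order $a\ge0$ of the positions of the bars. The minimax rate is then $n^{-\min\{1/2,\gamma\}}$, where $\gamma=(a+\frac1{r-1})/(1+a)$. The empirical Fr\'echet variance attains it up to logarithms, also for data which are $L^4$-$m$-approximable at a geometric rate. For $a=0$ this is a phase transition at $r=3$, from $n^{-1/2}$ to $n^{-1/(r-1)}$. If $a>(r-3)/(r-1)$, we identify the limit law of the empirical Fr\'echet variance. If moreover the population means are unique and the limit is non-degenerate, the self-normalized test of Krebs and Rademacher is valid without any hypothesis on the convergence of the empirical means. For $a<(r-3)/(r-1)$, that test can reject a true null hypothesis with probability tending to one, even for \v Cech diagrams of independent triangles.
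\end{abstract}

\noindent{\bf MSC2020:} Primary 62R40, 62C20; secondary 62G10, 62R20, 60F17.

\noindent{\bf Keywords:} bracketing entropy, Fr\'echet variance, $L^p$-$m$-approximable data, minimax rates, persistence diagrams, relevant differences, self-normalization.

\bigskip

The Fr\'echet variance of a random persistence diagram $X$ is $\V_X=\inf_V\E[W_r^2(X,V)]$. Given samples from two stationary sequences of diagrams, Krebs and Rademacher \cite{KR} proposed to test the relevant hypotheses
\[
H_0\colon(\V_X-\V_Y)^2\le\Delta\quad\text{vs.}\quad H_1\colon(\V_X-\V_Y)^2>\Delta .
\]
Their test is self-normalized in the manner of Dette et al.\ \cite{DKV}. They prove that it is valid for $r>4$ under an implicit condition \cite[Assumption 1.1(4)]{KR}, which says that estimating the Fr\'echet mean has no effect at the scale $n^{-1/2}$. They also consider the independent copy variance $\frac12\E[W_r^2(X,X')]$, which is estimated by a U-statistic and needs no such condition. This leaves open whether the condition is a technicality, or whether Fr\'echet variances of diagrams are inherently harder to compare.

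We show that both cases occur, and we locate the boundary between them. Let $2<r<\infty$. Suppose that the total persistence has four moments and that the positions of the bars have a moment of order $a\ge 0$, in the sense of Assumption~\ref{A}. Put
\[
\beta=\frac1{r-1},\qquad\gamma=\frac{a+\beta}{1+a},\qquad\text{so that}\quad\gamma>\frac12\iff a>\frac{r-3}{r-1}.
\]
Our results are the following. The positive ones hold for independent data and for data which are approximable at a geometric rate.
\begin{itemize}
\item The minimax rate, for estimation and for testing, is $n^{-\min\{1/2,\gamma\}}$ up to logarithms (Theorems~\ref{T:Upper} and~\ref{T:Lower}). For $a=0$ and $r>3$, about $\rho^{-(r-1)}$ independent observations are thus necessary and sufficient to resolve a difference $\rho$. For the independent copy variance, $O(\rho^{-2})$ observations suffice by Chebyshev's inequality.
\item If $\gamma>1/2$, the empirical Fr\'echet variance has a limit law at rate $\sqrt n$. With unique population means and a non-degenerate limit, the test of \cite{KR} is valid without the implicit condition (Theorem~\ref{T:CLT} and Corollary~\ref{C:Test}). The order $a=1$ suffices for every $r>2$.
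\item If $\gamma<1/2$, the same test can have asymptotic size one, although the population means are unique and the empirical means are consistent (Theorem~\ref{T:Failure}).
\end{itemize}
The exponent $\beta$ has a simple origin. A bar which occurs with a small probability $q$ leaves a trace of height about $q^\beta$ in the Fr\'echet mean. A bar which is observed only once therefore leaves a trace of height $n^{-\beta}$ in the empirical mean, and this exceeds $n^{-1/2}$ exactly if $r>3$. The main work is to show that nothing worse can happen.

For general metric spaces, limit theorems for Fr\'echet variances are due to Dubey and M\"uller \cite{DM} and, for time series, to Jiang et al.\ \cite{JZS}. Rates for Fr\'echet means are given by Ahidar-Coutrix et al.\ \cite{ALP} and Sch\"otz \cite{Sch}. These works rest on entropy bounds, growth conditions or expansions of the metric. Such conditions are hard to verify for diagrams, where balls are not even totally bounded. Fr\'echet means of diagrams were introduced by Mileyko et al.\ \cite{MMH}. For $r=2$, convergence results for finitely supported laws are due to Turner et al.\ \cite{TMMH} and, under a flatness condition, to Cao and Monod \cite{CM}. The recent inference theory of Bagchi et al.\ \cite{BMMV} and Han et al.\ \cite{HKK} concerns embeddings and intensity functions, where no minimization over diagrams takes place.

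Our lower bounds use moment matching, a method of Lepski et al.\ \cite{LNS} which was developed for discrete laws by Wu and Yang \cite{WY} and Jiao et al.\ \cite{JVHW}. The latter show that a power sum $\sum_jq_j^{1+\beta}$ cannot be estimated at the parametric rate if $0<\beta<1/2$. What we add on this side is the reduction of a Fr\'echet variance to such a sum, and the dependence on $a$.

We fix some notation. The constants $c,C\in(0,\infty)$ may change from line to line. They depend only on fixed parameters, such as $r,a,A,\varrho$ and the bounds $L,\Lambda$ below. For a law $P$, we write $\|\cdot\|_2$ for the norm of $L^2(P)$, and $H(\delta,\cF)$ for the logarithm of the least number of brackets of $L^2(P)$-size $\delta$ which cover a class $\cF$.

Section~\ref{S:Tests} describes the framework and states the statistical results. Section~\ref{S:Background} presents the structural results on Fr\'echet means behind them. The remaining proofs are in Section~\ref{S:Details}.

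\section{Tests for Fr\'echet variances}\label{S:Tests}

We identify a bar $[b,d)$, $0\le b<d<\infty$, with the point $x=(u_x,p_x)$ of \emph{position} $u_x=(b+d)/2$ and \emph{height} $p_x=(d-b)/2$. The $\ell^\infty$-distance of the birth-death plane becomes
\[
\|x-v\|=|u_x-u_v|+|p_x-p_v|,
\]
and $p_x$ is the distance to the diagonal. A diagram is a countable multiset of bars. The quantity $W_r^r(X,V)$ is the least cost of a partial matching, where a matched pair costs $\|x-v\|^r$ and an unmatched point costs the $r$-th power of its height. Put $|V|=W_r(V,\emptyset)$ and $\cD_r=\{V:|V|<\infty\}$. For a law $P$ on $\cD_r$ let
\[
F(V)=\int W_r^2(X,V)\,P(\diff X),\qquad \V(P)=\inf_{V\in\cD_r}F(V).
\]
The minimizers are the Fr\'echet means, and $\cM$ denotes the set of these. Finally, let
\[
T(X)=\sum_{x\in X}p_x,\qquad M_a(X)=\sum_{x\in X}p_x(1+u_x)^a .
\]
So $T=M_0$ is half the total persistence, and $|X|\le T(X)$.

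\begin{assumption}[$r,a$]\label{A}
Let $2<r<\infty$, $a\ge0$, $A\ge1$ and $\varrho\in(0,1)$. The sequence $(X_i)_{i\in\mathbb Z}$ consists of finite diagrams with common law $P$.
\begin{itemize}
\item[(1)] {\it Moments.} $\E[T(X_0)^4+(1+T(X_0))M_a(X_0)]\le A$.
\item[(2)] {\it Approximability.} $X_i=f(\epsilon_i,\epsilon_{i-1},\ldots)$ for a measurable $f$ and i.i.d.\ innovations. Let $X_i^{(\ell)}=f(\epsilon_i,\ldots,\epsilon_{i-\ell+1},\epsilon^{(i)}_{i-\ell},\epsilon^{(i)}_{i-\ell-1},\ldots)$, where the $(\epsilon^{(i)}_j)_j$ are independent copies of $(\epsilon_j)_j$. Then $\E[W_r^4(X_0,X_0^{(\ell)})]^{1/4}\le A\varrho^\ell$ for all $\ell\ge1$.
\end{itemize}
\end{assumption}

Part (2) holds for independent data. Consider \v Cech diagrams of point clouds in a bounded set, and suppose that the number of bars has a fourth moment. Then (1) holds for every $a$, and (2) follows by stability and H\"older's inequality from geometric approximability of the clouds in the Hausdorff distance. Compared with parts (1)--(3) of \cite[Assumption 1.1]{KR}, we ask for a moment of $T$ and for geometric decay. We assume nothing like part (4).

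Let $F_n(V)=n^{-1}\sum_{i\le n}W_r^2(X_i,V)$ and $\wh\V_n=\inf F_n$. A minimizer exists. Indeed, points without a partner in any $X_i$ can be deleted, which leaves a bounded number of points in a bounded region. We let $\wh\mu_n$ be any minimizer, selected as a measurable function of the empirical measure.

\subsection{The minimax rate}

Define
\[
\rho_n=\begin{cases}n^{-1/2},&\gamma>1/2,\\ n^{-\gamma}(\log n)^2,&\gamma\le1/2.\end{cases}
\]

\begin{theorem}\label{T:Upper}
For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha,r,a,A,\varrho$, such that under Assumption~\ref{A} and for all $n\ge2$
\[
\p\Big(|\wh\V_n-\V(P)|+F(\wh\mu_n)-\V(P)>C_\alpha\rho_n\Big)\le\alpha .
\]
Moreover, $\cM\neq\emptyset$ and $\inf_{\mu\in\cM}W_r(\wh\mu_n,\mu)\to0$ in probability.
\end{theorem}

Given two samples of size $n$, let $D=\V_X-\V_Y$ and let $\wh D$ be the difference of the empirical Fr\'echet variances. The test which rejects if $|\wh D|>\sqrt\Delta+2C_{\alpha/2}\rho_n$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $|D|>\sqrt\Delta+4C_{\alpha/2}\rho_n$.

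No test does substantially better. For a class $\cP$ of laws, put
\[
\mathcal R_n(\rho,\cP)=\inf_\chi\Big\{\sup_{|D|\le\sqrt\Delta}\p(\chi=1)+\sup_{|D|\ge\sqrt\Delta+\rho}\p(\chi=0)\Big\}.
\]
Here $\chi$ ranges over all tests based on two independent i.i.d.\ samples of size $n$, and the suprema range over pairs of laws in $\cP$. Let $\cT$ consist of those laws of degree-one \v Cech diagrams of three points in $\R^2$ which satisfy Assumption~\ref{A}(1). Let $\cS$ consist of the laws of finite diagrams which have all bars in $[0,1]$ and satisfy $|X|\le1$.

\begin{theorem}\label{T:Lower}
Let $2<r<\infty$, $a\ge0$ and $0<\Delta\le1/25$, and let $A$ be large enough in terms of $r$ and $a$.
\begin{itemize}
\item[(i)] For each $\alpha>0$ there is a $c>0$ with $\liminf_n\mathcal R_n(cn^{-1/2},\cT)\ge1-\alpha$.
\item[(ii)] If $\gamma<1/2$, then $\mathcal R_n(n^{-\gamma}(\log n)^{-4},\cT)\to1$.
\item[(iii)] If $r>3$, then $\mathcal R_n(n^{-1/(r-1)}(\log n)^{-4},\cS)\to1$.
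\end{itemize}
\end{theorem}

Every estimator yields a test as above, so the same lower bounds hold for estimation. Part (iii) shows that the slow rate is not only an effect of unbounded positions. It also occurs for bounded diagrams if their size is controlled only in the metric $W_r$.

\subsection{The self-normalized test}

\begin{theorem}\label{T:CLT}
Let Assumption~\ref{A} hold with $a>(r-3)/(r-1)$. Then
\[
\sqrt n\,\big(\wh\V_n-\V(P)\big)\Rightarrow\inf_{\mu\in\cM}\mathbb G(\mu),
\]
where $\mathbb G$ is a centered Gaussian process with covariance $\sum_{k\in\mathbb Z}\Cov(W_r^2(X_0,\mu),W_r^2(X_k,\mu'))$. If $\cM=\{\mu\}$, then
\begin{equation}\label{E:Negligible}
\max_{k\le n}\frac1{\sqrt n}\Big|\sum_{i=1}^k\big(W_r^2(X_i,\wh\mu_n)-W_r^2(X_i,\mu)\big)\Big|=o_\p(1),
\end{equation}
and, with a standard Brownian motion $B$ and the variance $\Gamma$ of $\mathbb G(\mu)$,
\begin{equation}\label{E:FCLT}
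\frac1{\sqrt n}\sum_{i=1}^{\lfloor n\,\cdot\rfloor}\big(W_r^2(X_i,\wh\mu_n)-\V(P)\big)\Rightarrow\sqrt\Gamma\,B\qquad\text{in }D[0,1].
\end{equation}
\end{theorem}

The form of the first limit is familiar from stochastic programming, see Shapiro \cite{Sh}.

We recall the test of \cite{KR}. For samples $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ with empirical means $\wh\mu_X$ and $\wh\mu_Y$, put
\begin{align*}
\wh D(s)&=\frac s{\lfloor ms\rfloor}\sum_{i\le ms}W_r^2(X_i,\wh\mu_X)-\frac s{\lfloor ns\rfloor}\sum_{i\le ns}W_r^2(Y_i,\wh\mu_Y),\\
\wh S^2&=\int_0^1\big(\wh D(s)^2-s^2\wh D(1)^2\big)^2\,\nu(\diff s).
\end{align*}
Empty averages are zero, and $\nu$ is a probability measure on $[0,1]$ with $\nu((0,1))>0$. The test rejects $H_0$ if
\begin{equation}\label{E:Test}
\wh D(1)^2>\Delta+q_{1-\alpha}\wh S,
\end{equation}
where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $B(1)/\{\int_0^1s^2(B(s)-sB(1))^2\nu(\diff s)\}^{1/2}$.

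\begin{cor}\label{C:Test}
Let $(X_i)$ and $(Y_i)$ be independent sequences which satisfy Assumption~\ref{A} with $a>(r-3)/(r-1)$ and have unique Fr\'echet means. Suppose that $\Gamma_X+\Gamma_Y>0$, that $\Delta>0$, and that $m/(m+n)\to\tau\in(0,1)$. Then the probability of \eqref{E:Test} tends to $0$, $\alpha$ or $1$, according as $D^2<\Delta$, $D^2=\Delta$ or $D^2>\Delta$.
\end{cor}

\begin{proof}
The summands in the first average are at most $2T(X_i)^2+O_\p(1)$. By the ergodic theorem, replacing $s/\lfloor ms\rfloor$ with $1/m$ therefore causes a uniform error $O_\p(1/m)$, and similarly for the second sample. So \eqref{E:FCLT} gives $\sqrt{m+n}(\wh D(s)-sD)\Rightarrow\sigma B(s)$, where $\sigma^2=\Gamma_X/\tau+\Gamma_Y/(1-\tau)$. Consequently
\[
\sqrt{m+n}\,\big(\wh D(s)^2-s^2D^2\big)\Rightarrow2D\sigma\,sB(s).
\]
In particular $\wh S\to0$ and $\wh D(1)^2\to D^2$ in probability, which settles the cases $D^2\ne\Delta$. If $D^2=\Delta$, then $D\sigma\neq0$. The claim now follows from the continuous mapping theorem and the symmetry of $B$.
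\end{proof}

The threshold for $a$ cannot be lowered.

\begin{theorem}\label{T:Failure}
Let $r>3$ and $0\le a<(r-3)/(r-1)$. There are two independent i.i.d.\ sequences of three-point clouds in $\R^2$ with the following properties. Their degree-one \v Cech diagrams satisfy Assumption~\ref{A} and have unique Fr\'echet means, $H_0$ holds with $D^2=\Delta>0$, and the probability of \eqref{E:Test} tends to one as $m=n\to\infty$, for every $\alpha$ and $\nu$.
\end{theorem}

The diagrams in this example have at most one bar, of bounded length. For $r>4$ they therefore satisfy parts (1)--(3) of \cite[Assumption 1.1]{KR}, and their empirical means are consistent by Theorem~\ref{T:Upper}.

\begin{remark}
We do not determine the exact power of $\log n$ for $\gamma\le1/2$, nor whether Theorem~\ref{T:CLT} holds at $\gamma=1/2$. For the class $\cS$ we prove only the lower bound. The cases $r\le2$ and $r=\infty$ are not treated.
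\end{remark}

\section{Mathematical background: the entropy of Fr\'echet means}\label{S:Background}

Define the \emph{gain} of a pair of points by $\psi(x,v)=(p_x^r+p_v^r-\|x-v\|^r)_+$. Let $\Psi(X,V)$ be the largest total gain of a partial matching. Then
\begin{equation}\label{E:Gain}
W_r^r(X,V)=|X|^r+|V|^r-\Psi(X,V).
\end{equation}
Let $y\le z$ be the two heights of a pair. Then $\|x-v\|=z-y+|u_x-u_v|$. The inequalities $z^r-(z-y)^r\le ryz^{r-1}$ and $y^r+z^r\le(y+z)^r$ show that
\begin{equation}\label{E:GainBounds}
\psi(x,v)\le(r+1)yz^{r-1},\qquad\text{and}\qquad\psi(x,v)>0\ \text{ implies }\ |u_x-u_v|<2y .
\end{equation}
If $X$ is finite, an optimal matching thus exists, because the heights in $V$ tend to zero. We always choose one whose pairs all have positive gain. We will also use the elementary inequalities
\begin{align}
y^2-w^2&\le\tfrac2r\,w^{2-r}(y^r-w^r)&&(y\ge0,\ w>0),\label{E:Tangent}\\
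w^2-y^2&\le w^{2-r}(w^r-y^r)&&(w>0,\ 0\le y\le w).\label{E:Chord}
\end{align}

A priori, the heights of a Fr\'echet mean are only $r$-summable. Our first result says that they are $(r-1)$-summable. Let
\[
\cV_\Lambda=\Big\{V:\ \sum_{v\in V}p_v^{r-1}(1+u_v)^a\le\Lambda\Big\}.
\]

\begin{theorem}[Summability of Fr\'echet means]\label{T:Sparse}
For every $L\ge1$ there is a $\Lambda=\Lambda(r,a,L)$ with the following property. If $P$ is a law on finite diagrams with $\E[T^2+M_a]\le L$, then every Fr\'echet mean of $P$ belongs to $\cV_\Lambda$.
\end{theorem}

\begin{proof}
Let $V$ be a Fr\'echet mean. As $F(V)\le F(\emptyset)\le L$, we have $|V|\le2\sqrt L$. The event $E=\{T\le2\sqrt L\}$ has probability at least $3/4$, and $W_r(X,V)\le4\sqrt L$ on $E$. For each $X$ choose an optimal matching with $V$. This can be done measurably, since there are only countably many matchings.

Fix $v\in V$ and put $t=p_v$. Let $p=p(X,v)$ be the height of the partner of $v$, with $p=0$ if there is none. Write $w=W_r(X,V)$ and $w_-=W_r(X,V\setminus\{v\})$. Then $w\ge|p-t|$. If we delete $v$ and leave its partner unmatched, we obtain
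\begin{equation}\label{E:Delete}
w_-^r-w^r\le p^r-|p-t|^r .
\end{equation}
There are three cases.
\begin{itemize}
\item If $p\le t/4$, the right-hand side is at most $-ct^r$. So $w_-^2-w^2\le-ct^r\mathbf 1_E$ by \eqref{E:Tangent}.
\item If $t/4<p\le2t$, then $w_-^2-w^2\le p^2\le2tp$, since $z\mapsto z^{2/r}$ is subadditive.
\item If $p>2t$, then $w\ge p/2$. So \eqref{E:Tangent} gives $w_-^2-w^2\le2w^{2-r}tp^{r-1}\le2^{r-1}tp$.
\end{itemize}
In the last two cases $t^r\le Ctp$, because $t\le 2\sqrt L$. Hence $w_-^2-w^2\le Ctp-ct^r\mathbf 1_E$ in all cases. The left-hand side has non-negative expectation, as $V$ is optimal. Therefore
\[
p_v^{r-1}\le C\,\E[p(X,v)].
\]
By \eqref{E:GainBounds}, a partner $x$ of $v$ satisfies $1+u_v\le C(1+u_x)$. Each $x\in X$ has at most one partner. Multiplying by $(1+u_v)^a$ and summing over $v$ thus gives the bound $C\,\E[M_a]$.
\end{proof}

The theorem applies to empirical measures as well. So it suffices to study the class
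\[
\cF_\Lambda=\{\phi_V:V\in\cV_\Lambda\},\qquad\phi_V(X)=W_r^2(X,V)-|X|^2 .
\]
It has the envelope $C(1+T)$. For $a=0$ the set $\cV_\Lambda$ is not totally bounded in $W_r$. The class $\cF_\Lambda$ is nevertheless small, because a single diagram interacts with few points of $V$. The other points enter only through one number, their total cost.

\begin{theorem}[Bracketing entropy]\label{T:Entropy}
Let $P$ satisfy Assumption~\ref{A}(1) with $a<(r-1)/r$, and put $\theta=2(r-1+a)/(2+ar)$. Then
\[
H(\delta,\cF_\Lambda)\le C\big(\delta^{-r/(r-1)}+\delta^{-\theta}\big)\log(1/\delta),\qquad0<\delta\le1/2 .
\]
\end{theorem}

Note that $r/(r-1)<2$, and that $\theta<2$ if and only if $\gamma>1/2$. Let
\[
G_n(h,s)=\frac1{\sqrt n}\sum_{i\le ns}\big(h(X_i)-\E[h(X_0)]\big).
\]

\begin{theorem}[Maximal inequalities]\label{T:Maximal}
Under Assumption~\ref{A}, $\E\sup_{\phi\in\cF_\Lambda}|G_n(\phi,1)|\le C\sqrt n\,\rho_n$ for $n\ge2$. If $\gamma>1/2$, then also, for all $\delta>0$,
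\begin{equation}\label{E:Modulus}
\E\sup\big\{|G_n(\phi-\phi',s)|:\ \phi,\phi'\in\cF_\Lambda,\ \|\phi-\phi'\|_2\le\delta,\ s\le1\big\}\le C\big(\delta^c+(\log n)^{-1/2}\big).
\end{equation}
\end{theorem}

Both theorems are proved in Subsection~\ref{SS:Entropy}.

\section{Mathematical details}\label{S:Details}

\subsection{Upper bounds and limit theorems}

Suppose that $|V|\le C$. Then $|W_r^2(X,V)-W_r^2(X',V)|\le(C+T(X)+T(X'))W_r(X,X')$. So Assumption~\ref{A} gives
\begin{equation}\label{E:Coupling}
\E\Big[\sup_{|V|\le C}\big|W_r^2(X_i,V)-W_r^2(X_i^{(\ell)},V)\big|^2\Big]^{1/2}\le C\varrho^\ell .
\end{equation}
Thus $(W_r^2(X_i,V))_i$ is $L^2$-$m$-approximable. Its covariances decay geometrically, and it satisfies the invariance principle with its long-run variance \cite[Theorem A.1]{AHHR}. The same holds for finite linear combinations of such sequences.

\begin{lemma}\label{L:Compact}
If $V_j\in\cV_\Lambda$ and $F(V_j)\to\V(P)$, then a subsequence converges in $W_r$ to a Fr\'echet mean.
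\end{lemma}

\begin{proof}
Order the points of each $V_j$ by decreasing height, and pad with points of height zero. The $i$-th height is at most $(\Lambda/i)^\beta$. Since $r\beta>1$, the $r$-th powers of the heights are uniformly summable. Along a subsequence, the $i$-th point converges in $[0,\infty]\times[0,\Lambda^\beta]$ for every $i$. Let $V$ consist of the limits with finite position and positive height. Let $g$ be the sum of the $r$-th powers of the other limiting heights.

By \eqref{E:GainBounds}, a point whose position tends to infinity eventually has no gain with a given finite diagram $X$. Hence $W_r^r(X,V_j)\to W_r^r(X,V)+g$. By dominated convergence, $\V(P)=\E[(W_r^r(X,V)+g)^{2/r}]$. This forces $g=0$ and $V\in\cM$. It follows that $W_r(V_j,V)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Upper}]
By Markov's inequality and Theorem~\ref{T:Sparse}, there is a $\Lambda$ such that $\p(\wh\mu_n\notin\cV_\Lambda)\le\alpha/2$ for all $n$. Choose $V_0$ with $F(V_0)\le\min\{F(\emptyset),\V(P)+1/n\}$. Then $|V_0|\le C$. Let $Z_n$ be the supremum of $|F_n-F|$ over $\cV_\Lambda\cup\{V_0\}$. Theorem~\ref{T:Maximal}, together with \eqref{E:Coupling} for $V=\emptyset$ and $V=V_0$, gives $\E[Z_n]\le C\rho_n$. If $\wh\mu_n\in\cV_\Lambda$, then
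\[
\V(P)\le F(\wh\mu_n)\le\wh\V_n+Z_n\le F_n(V_0)+Z_n\le\V(P)+2Z_n+1/n .
\]
The first claim follows by Markov's inequality. In particular $\inf_{\cV_\Lambda}F=\V(P)$, so $\cM\neq\emptyset$ by Lemma~\ref{L:Compact}. That lemma also shows that $F-\V(P)$ is bounded away from zero on $\cV_\Lambda$ outside any $\delta$-neighborhood of $\cM$. As $\alpha$ is arbitrary, consistency follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:CLT}]
Abbreviate $G_n(W_r^2(\cdot,V),s)$ by $G_n(V,s)$. For large $\Lambda$, we have $\cM\subseteq\cV_\Lambda$, and $\wh\mu_n\in\cV_\Lambda$ with probability arbitrarily close to one. On $\cV_\Lambda$ we have $\|\phi_V-\phi_{V'}\|_2\le CW_r(V,V')$. Choose $\mu_n\in\cM$ with $W_r(\wh\mu_n,\mu_n)=o_\p(1)$. Then \eqref{E:Modulus} yields
\begin{equation}\label{E:Equi}
\sup_s|G_n(\wh\mu_n,s)-G_n(\mu_n,s)|=o_\p(1).
\end{equation}
Therefore
\[
\inf_{\mu\in\cM}G_n(\mu,1)\ge\sqrt n\big(\wh\V_n-\V(P)\big)\ge G_n(\wh\mu_n,1)\ge\inf_{\mu\in\cM}G_n(\mu,1)-o_\p(1).
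\]
The finite-dimensional laws of $G_n(\cdot,1)$ converge by \eqref{E:Coupling}. The set $\cM$ is compact by Lemma~\ref{L:Compact}, and \eqref{E:Modulus} gives asymptotic equicontinuity. So $G_n(\cdot,1)\Rightarrow\mathbb G$ in $C(\cM)$, which proves the first claim.

Now let $\cM=\{\mu\}$. Since $F_n(\wh\mu_n)\le F_n(\mu)$,
\[
0\le\sqrt n\,\big(F(\wh\mu_n)-F(\mu)\big)\le G_n(\mu,1)-G_n(\wh\mu_n,1)=o_\p(1).
\]
Together with \eqref{E:Equi}, this gives \eqref{E:Negligible}. The invariance principle for $(W_r^2(X_i,\mu))_i$ then gives \eqref{E:FCLT}.
\end{proof}

\subsection{Lower bounds}

The degree-one \v Cech diagram of an acute triangle with longest side $2b$ and circumradius $d$ is the single bar $[b,d)$. Every ratio $d/b\in(1,2/\sqrt3]$ occurs. In particular, the bar $(u,p)$ is such a diagram whenever $u\ge20p$. An obtuse triangle has the empty diagram.

The next lemma computes the Fr\'echet variance of a law with many rare bars.

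\begin{lemma}\label{L:Rare}
There is an $\epsilon_0=\epsilon_0(r)\in(0,1/100)$ with the following property. Let $u_0=20$ and $30\le u_1<u_2<\cdots$, and let $q_j\ge0$ $(j\ge1)$ satisfy
\begin{equation}\label{E:Separated}
Q:=\sum_{j\ge1}q_j\le\epsilon_0,\qquad\max\{q_j,q_{j+1}\}\le\epsilon_0(u_{j+1}-u_j)^{r-1}.
\end{equation}
Let $J\ge1$, let $B_j$ consist of $J$ copies of $(u_j,1)$, and put
\[
P_q=\frac1{1+Q}\Big(\tfrac12\delta_\emptyset+\tfrac12\delta_{B_0}+\sum_{j\ge1}q_j\delta_{B_j}\Big).
\]
Then $P_q$ has a unique Fr\'echet mean $\mu$. It consists of $J$ copies of each point $(u_j,t_j)$, where $1/4\le t_0\le3/4$ and $0\le t_j\le Cq_j^\beta$ for $j\ge1$. It is optimal to match $B_j$ with the points at $u_j$, and $J^{-1/r}W_r(X,\mu)\in[1/4,7/4]$ almost surely. Moreover, with $G=\sum_{j\ge1}q_j^{1+\beta}$ and $\bar q=\max_jq_j$,
\begin{equation}\label{E:Expansion}
J^{-2/r}\V(P_q)=h_1(Q)-h_2(Q)\,G+O(G\bar q^{\,\beta}).
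\end{equation}
Here $h_1,h_2$ are Lipschitz on $[0,\epsilon_0]$, $h_1(0)=1/4$ and $h_2\ge c$. These functions and all constants depend only on $r$.
\end{lemma}

\begin{proof}
{\it Step 1: Shape of the mean.} A Fr\'echet mean $V$ exists by Theorem~\ref{T:Upper} with $a=0$. Put $w(X)=J^{-1/r}W_r(X,V)$. A comparison with $J$ copies of $(u_0,1/2)$ gives
\[
\tfrac12w(\emptyset)^2+\tfrac12w(B_0)^2\le\tfrac14+2Q,\qquad\text{while}\quad w(\emptyset)+w(B_0)\ge1 .
\]
For small $\epsilon_0$, both $w(\emptyset)$ and $w(B_0)$ therefore lie in $[1/4,3/4]$. By the triangle inequality, $w(B_j)\in[1/4,7/4]$.

Fix an optimal matching of $V$ with each $B_j$ of positive probability. Say that $j$ \emph{uses} $v\in V$ if $v$ has a partner in $B_j$. Every $v$ is used, since otherwise its deletion would decrease $F$. By \eqref{E:GainBounds}, a point used by $0$ is used by no other index.

Let $v$ have height $t$, and suppose that it is used by indices $j\ge1$ whose weights $q_j$ sum to $\pi$. Deleting $v$ lowers $W_r^r(\emptyset,V)$ by $t^r$. By \eqref{E:Delete}, it raises $W_r^r(B_j,V)$ by at most $rt$ if $j$ uses $v$, and it does not raise it otherwise. All distances are comparable, so \eqref{E:Tangent} and the optimality of $V$ give
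\begin{equation}\label{E:Trace}
t^{r-1}\le C\pi,
\end{equation}
with $C$ independent of $J$ and $\epsilon_0$. Let $i$ and $k$ be the smallest and the largest index which use $v$; if infinitely many do, read $u_k$ as their supremum. If $i<k$, then $u_k-u_i\le4t$ by \eqref{E:GainBounds}, and \eqref{E:Separated} gives
\[
\pi\le2\epsilon_0\sum_{i\le j<k}(u_{j+1}-u_j)^{r-1}\le2\epsilon_0(4t)^{r-1}.
\]
For small $\epsilon_0$ this contradicts \eqref{E:Trace}. So each point is used by exactly one index $j$. It has position $u_j$ and height at most $1$, since moving it to $(u_j,\min\{t,1\})$ would otherwise decrease $F$.

Thus $V$ is described by an array of heights $(t_{j,i})_{j\ge0,\,i\le J}$ in $[0,1]$. Its distances to $\emptyset$ and to $B_j$ equal the $\ell^r$-distances of this array to $0$ and to the indicator of the $j$-th row. For an arbitrary such array, these $\ell^r$-distances are upper bounds for the distances of the diagrams. So the array of $V$ solves the corresponding Fr\'echet problem in $\ell^r$. The squared $\ell^r$-norm is strictly convex. Hence the solution is unique, and by symmetry $t_{j,i}=t_j$. The bounds on the $t_j$ follow from \eqref{E:Trace} and from $t_0\le w(\emptyset)$ and $1-t_0\le w(B_0)$.

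{\it Step 2: Expansion.} Write $y=t_0$ and $S=\sum_{j\ge1}t_j^r$. By Step 1, $(1+Q)J^{-2/r}\V(P_q)$ is the minimum of
\[
\tfrac12(y^r+S)^{2/r}+\tfrac12\big((1-y)^r+S\big)^{2/r}+\sum_{j\ge1}q_j\big(y^r+S-t_j^r+(1-t_j)^r\big)^{2/r}.
\]
We may restrict to $y\in[1/4,3/4]$ and $0\le t_j\le Cq_j^\beta$, for any sufficiently large $C=C(r)$. Since $r\beta=1+\beta$, we then have $S\le CG\le C\bar q^{\,\beta}$ and $\sum_jq_jt_j\le CG$. By Taylor's formula, the last display equals
\[
f_Q(y)+b_Q(y)S-e(y)\sum_{j\ge1}q_jt_j+O(G\bar q^{\,\beta}),
\]
where $e(y)=2(1+y^r)^{2/r-1}$ and
\[
f_Q(y)=\frac{y^2+(1-y)^2}2+Q(1+y^r)^{2/r},\qquad b_Q(y)=\frac{y^{2-r}+(1-y)^{2-r}+Qe(y)}r .
\]
The second and third terms together are minimal at $t_j=(eq_j/(rb_Q))^\beta$. There they equal $-k_Q(y)G$, with $k_Q=(1-1/r)e^{1+\beta}(rb_Q)^{-\beta}$.

We have $f_Q''\ge2$, and the minimizer $y_Q$ of $f_Q$ is a Lipschitz function of $Q$ with $y_0=1/2$. As $k_Q$ is smooth, $\min_y(f_Q-k_QG)=f_Q(y_Q)-k_Q(y_Q)G+O(G^2)$. Dividing by $1+Q$ proves \eqref{E:Expansion}.
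\end{proof}

We also need the two-point laws $(1-\pi)\delta_\emptyset+\pi\delta_{B_0}$. Their Fr\'echet variance is $J^{2/r}\pi(1-\pi)$. The triangle inequality gives the lower bound, and $J$ copies of $(u_0,\pi)$ attain it.

\begin{proof}[Proof of Theorem~\ref{T:Lower}]
In parts (i) and (ii) we take $J=1$.

(i) Let the second sample have a two-point law with variance $2/9-\sqrt\Delta>0$. For the first sample take $\pi=1/3$ or $\pi=1/3+4cn^{-1/2}$. For large $n$, this gives $D=\sqrt\Delta$ or $D\ge\sqrt\Delta+cn^{-1/2}$. The total variation distance of the two experiments is $O(c)$ by Pinsker's inequality.

(ii) {\it Step 1: Two priors.} Let $L=\lceil\log n\rceil$, and let $Z+L$ be binomial with parameters $2L$ and $1/2$. Then $\E[\mathrm e^{\mathrm i\omega Z}]=\cos^{2L}(\omega/2)$, and so
\[
\E[(-1)^Z\cos(\omega Z)]=\sin^{2L}(\omega/2).
\]
Differentiation at $0$ shows that $\E[(-1)^ZZ^{2k}]=0$ for $0\le k<L$. Let $\E_0$ and $\E_1$ refer to $Z$ conditioned to be even and odd, respectively. Each parity has probability $1/2$, so $\E_0[Z^{2k}]=\E_1[Z^{2k}]$ for $k<L$. Next,
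\[
|z|^{2+2\beta}=c\int_0^\infty\big(\cos(\omega z)-1+\omega^2z^2/2\big)\,\omega^{-3-2\beta}\,\diff\omega .
\]
For $L\ge2$ we obtain, by restricting the integral to $|\omega-\pi|\le L^{-1/2}$,
\begin{equation}\label{E:Gap}
\E_0|Z|^{2+2\beta}-\E_1|Z|^{2+2\beta}=2c\int_0^\infty\sin^{2L}(\omega/2)\,\omega^{-3-2\beta}\,\diff\omega\ge cL^{-1/2}.
\end{equation}

Let $K=\lfloor\epsilon_0n^{1+\beta-\gamma}\rfloor$. As $\gamma\ge\beta$, we have $K\le\epsilon_0n$. Under prior $i\in\{0,1\}$, draw $Z_1,\ldots,Z_K$ independently with parity $i$, and set
\[
q_j=\frac{Z_j^2}{4nL^2}\le\frac1{4n}\quad(j\le K),\qquad q_j=0\quad(j>K),\qquad u_j=30+j(4n\epsilon_0)^{-\beta}.
\]
Then \eqref{E:Separated} holds. Also $(1+\beta-\gamma)(1+a)=1+a\beta$, so that
\[
\sum_jq_j(1+u_j)^a\le C+C\frac Kn(Kn^{-\beta})^a\le C .
\]
Hence $P_q\in\cT$ if $A$ is large enough.

{\it Step 2: The variances are separated.} The mean $\bar Q=K/(8nL)$ of $Q$ is the same under both priors, and it tends to zero. Put $v_i=h_1(\bar Q)-h_2(\bar Q)\E_i[G]$. Then $v_i\to1/4$. By \eqref{E:Gap} and $\beta<1/2$,
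\[
v_1-v_0\ge cK(nL^2)^{-1-\beta}L^{-1/2}\ge cn^{-\gamma}L^{-7/2}.
\]
The standard deviations of $Q$ and $G$ are at most $\sqrt K/n\le n^{-1/2}$. The remainder in \eqref{E:Expansion} is $O(n^{-\gamma-\beta})$. Since $\gamma<1/2$, it follows that $\V(P_q)=v_i+o_\p(v_1-v_0)$ under prior $i$.

Let the second sample have a two-point law with variance $(v_0+v_1)/2-\sqrt\Delta$. This number lies in $[0,1/4]$ for large $n$. With probability tending to one, prior $0$ gives $|D|\le\sqrt\Delta$, and prior $1$ gives $D\ge\sqrt\Delta+n^{-\gamma}(\log n)^{-4}$.

{\it Step 3: The priors are indistinguishable.} Consider a Poisson process with intensity $2n(1+Q)P_q$. With probability $1-o(1)$, uniformly in $q$, it has at least $n$ points. In that case, $n$ of them chosen at random form an i.i.d.\ sample from $P_q$. So it suffices to compare the two mixtures of Poisson processes.

Under each mixture the counts at the atoms are independent. Those at $\emptyset$ and $B_0$ do not depend on the prior. The count at $B_j$ is Poisson with the random mean $U=2nq_j\le1/2$, whose first $L-1$ moments agree under both priors. Expanding $\mathrm e^{-U}$ gives
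\[
\sum_{k\ge0}\frac{|\E_0[\mathrm e^{-U}U^k]-\E_1[\mathrm e^{-U}U^k]|}{k!}\le\sum_{l\ge L}\frac{2^l\,|\E_0U^l-\E_1U^l|}{l!}\le\frac2{L!}.
\]
The total variation distance is thus at most $K/L!\to0$. Together with Step 2, this proves (ii).

(iii) Repeat the proof of (ii) with $a=0$ and $J\ge(u_K+1)^r$, and multiply all coordinates by $J^{-1/r}$. All the laws then belong to $\cS$. Their variances are unchanged by Lemma~\ref{L:Rare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Failure}]
As $\kappa\uparrow(1/2+\beta)^{-1}$, the ratio $(\kappa-1)/(1-\kappa\beta)$ tends to $1-2\beta=(r-3)/(r-1)$. So we can fix $\kappa$ with
\[
1<\kappa<(1/2+\beta)^{-1},\qquad a<(\kappa-1)/(1-\kappa\beta).
\]
Put $J=1$, $u_j=30+j^{1-\kappa\beta}$ and $q_j=c_0j^{-\kappa}$. Then $\sum_jq_ju_j^a<\infty$, and \eqref{E:Separated} holds for small $c_0$. Let the $X_i$ have law $P_q$, and let $\mu$ be its Fr\'echet mean.

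Let $Y_i$ be $\emptyset$ or $\{(40,2)\}$, with probability $1/2$ each. Then $\V_Y=1$. A Fr\'echet mean must be at distance $1$ from both diagrams, and so it equals $\{(40,1)\}$. Since $\V_X\le1/4+2Q<1$, we have $D<0$. Put $\Delta=D^2$.

{\it Step 1: The bias.} Let $\eta=\epsilon n^{-\beta}$ for a small fixed $\epsilon>0$. By Lemma~\ref{L:Rare} there is a $C_1$ such that $t_j\le\eta/2$ for all $j\ge C_1n^{1/\kappa}$. Let $N$ be the number of observations with such an index. It is binomial with mean of order $n^{1/\kappa}$.

Obtain $V$ from $\mu$ by raising $t_j$ to $\eta$ for each of these observed indices, and keep the matchings. For every observation, the cost increases by at most $N\eta^r$. For the $N$ special ones it also decreases by at least $(1-\eta/2)^r-(1-\eta)^r\ge\eta/2$. By \eqref{E:Tangent},
\[
F_n(V)-F_n(\mu)\le CN\eta^r-c\frac{N\eta}n=(C\epsilon^{r-1}-c)\frac{N\eta}n .
\]
Choose $\epsilon$ so that the last bracket is negative, and put $\zeta=1+\beta-1/\kappa<1/2$. We have $F_n(\mu)=\V_X+O_\p(n^{-1/2})$. By Theorem~\ref{T:Upper} with $a=1$, the empirical variance of the second sample is $\V_Y+O_\p(n^{-1/2})$. With probability tending to one, therefore, $\wh D(1)\le D-cn^{-\zeta}$, and hence $\wh D(1)^2\ge\Delta+cn^{-\zeta}$.

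{\it Step 2: The normalizer.} Given the two empirical measures, the empirical means are fixed and each sample is in uniformly random order. All summands in $\wh D(s)$ are bounded. The variance formula for sampling without replacement gives $\E[(\wh D(s)-s\wh D(1))^2]\le C/n$, uniformly in $s$. Thus $\E[\wh S^2]\le C/n$, and $\wh S=o_\p(n^{-\zeta})$.
\end{proof}

\subsection{Entropy and maximal inequalities}\label{SS:Entropy}

Fix $\Lambda\ge1$ and put $h_0=\Lambda^\beta$, so that $|V|\le h_0$ on $\cV_\Lambda$. Let $\cU$ be the set of pairs $U=(V,g)$, where $V$ is a multiset in $[0,\infty)\times(0,\infty)$, $g\ge0$ and $|V|^r+g\le h_0^r$. The number $g$ records the cost of points which have been discarded. Put
\[
w_U(X)=\big(W_r^r(X,V)+g\big)^{1/r},\qquad\phi_U(X)=w_U(X)^2-|X|^2 .
\]
Then $\phi_V=\phi_{(V,0)}$ and $|\phi_U|\le C(1+T)$.

The next lemma allows us to move arbitrarily many points at once, provided that $g$ is adjusted.

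\begin{lemma}\label{L:Move}
Let $U=(V,g)\in\cU$, let $N\ge1$, and let $\eta\ge0$ be a non-decreasing function. Form $V'$ as follows. Keep the $N$ highest points of $V$. Replace every other point $v$ by a point $v'$ with
\[
0\le p_{v'}\le p_v,\qquad|u_{v'}-u_v|\le p_v,\qquad\|v-v'\|\le\eta(u_v),
\]
where height zero means deletion. Put $U'=(V',g+|V|^r-|V'|^r)$. Then for every finite diagram $X$
\[
|\phi_U(X)-\phi_{U'}(X)|\le C\sum_{x\in X}p_x\,\eta(u_x+3h_0)+C(1+T)^2N^{-(r-1)/r}.
\]
\end{lemma}

\begin{proof}
We may assume that $V$ has more than $N$ points. Write $w=w_U(X)$, $w'=w_{U'}(X)$ and $\bar w=\max\{w,w'\}$. Let $\Sigma$ be the sum in the statement, and put $b=TN^{-(r-1)/r}$.

By \eqref{E:Gain}, $|w^r-w'^r|=|\Psi(X,V)-\Psi(X,V')|$. Take an optimal matching for the larger of these two gains, and use it for the other diagram as well. This shows that
\[
|w^r-w'^r|\le\sum|\psi(x,v)-\psi(x,v')|,
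\]
where the sum runs over those pairs of the matching in which $v$ is not among the $N$ highest points.

{\it Pairs with $p_x\ge2p_v$.} Such a pair has length at least $p_x/2$ in the chosen matching, so $p_x\le2\bar w$. On the strip of heights $[0,p_x/2]$, the function $\psi(x,\cdot)$ is Lipschitz with constant $Cp_x^{r-1}$. By \eqref{E:GainBounds}, the term vanishes unless $|u_x-u_v|\le3h_0$. These pairs therefore contribute at most $C\bar w^{r-2}\Sigma$.

{\it Pairs with $p_x<2p_v$.} Let $h$ be the $N$-th largest height in $V$. By \eqref{E:GainBounds}, both gains are at most $Cp_xh^{r-1}$. So these pairs contribute at most $CTh^{r-1}$.

If $h\le4T/N$, this is at most $Cb^r$. Otherwise $X$ has at most $2T/h<N/2$ points of height at least $h/2$. In any matching of $X$ and $V$, at least $N/2$ of the $N$ highest points of $V$ then cost at least $(h/2)^r$ each. Hence $h\le CwN^{-1/r}$. As also $h\le h_0N^{-1/r}$, we get $Th^{r-1}\le C\bar w^{r-2}b$.

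Altogether,
\[
|w^r-w'^r|\le C\bar w^{r-2}(\Sigma+b)+Cb^r .
\]
If $\bar w>b$, then \eqref{E:Chord} gives $|w^2-w'^2|\le C(\Sigma+b+b^2)$. If $\bar w\le b$, then $|w^2-w'^2|\le b^2$.
\end{proof}

\begin{lemma}\label{L:Finite}
Let $1\le N\le K$, and let $P$ satisfy Assumption~\ref{A}(1). Let $\cH$ consist of the functions $\phi_{(V,g)}$ with $(V,g)\in\cU$ such that $V$ has at most $K$ points, at most $N$ of which are distinct. Then $H(\delta,\cH)\le CN\log(K/\delta)$ for $0<\delta\le1/2$.
\end{lemma}

\begin{proof}
Let $\epsilon=\delta^{2r}/K$ and $I_k=[k\epsilon,(k+1)\epsilon)$ for $k\ge0$. Let $E_k$ be the event that $X$ has a point of height larger than $\epsilon$ whose position is within $2h_0$ of $I_k$. There are at most $T/\epsilon$ points of such a height, so $\sum_kP(E_k)\le C\epsilon^{-2}$.

Call $I_k$ \emph{frequent} if $P(E_k)>\epsilon$. There are at most $C\epsilon^{-3}$ frequent intervals. Split the other intervals greedily into at most $C\epsilon^{-3}$ groups, such that $\sum P(E_k)\le2\epsilon$ in each group.

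Given $U=(V,g)$, let $\wt V$ consist of the points whose position lies in a frequent interval. Put $\wt g=g+|V|^r-|\wt V|^r$ and $\wt U=(\wt V,\wt g)$. The \emph{code} of $U$ lists the following data:
\begin{itemize}
\item the number $\lfloor\wt g/\epsilon\rfloor$;
\item for each distinct point $v$ of $\wt V$, its interval, its multiplicity and $\lfloor p_v/\epsilon\rfloor$;
\item for each other distinct point of $V$, the group of its interval.
\end{itemize}
The logarithm of the number of codes is at most $CN\log(K/\delta)$.

Fix a code, and let $E$ be the union of the $E_k$ over the groups which it lists. Then $P(E)\le2N\epsilon\le2\delta^4$. Outside $E$, a point of $V\setminus\wt V$ has positive gain only with points of height at most $\epsilon$. By \eqref{E:Gain} and \eqref{E:GainBounds}, we thus have $|w_U^r-w_{\wt U}^r|\le CK\epsilon$ outside $E$. If $U'$ has the same code as $U$, the triangle inequality gives $|w_{\wt U}-w_{\wt U'}|\le2\epsilon K^{1/r}+\epsilon^{1/r}$. Hence $|w_U-w_{U'}|\le C\delta$ outside $E$, and
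\[
|\phi_U-\phi_{U'}|\le C(1+T)(\delta+\mathbf 1_E).
\]
By the Cauchy--Schwarz inequality, the right-hand side has $L^2(P)$-norm at most $C\delta$. So each code yields one bracket of size $C\delta$. Rescaling $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Entropy}]
For later use, we start from any $U=(V,g)\in\cU$ with $V\in\cV_\Lambda$. Keep the $N=\lceil\delta^{-r/(r-1)}\rceil$ highest points. On the shell $\{2^l\le1+u<2^{l+1}\}$, $l\ge0$, use the mesh $\eta_l=\delta2^{la/2}$. Among the remaining points of this shell, delete those of height less than $\eta_l$. Round the positions and heights of the others down to multiples of $\eta_l$.

Lemma~\ref{L:Move} applies with $\eta(u)=2\delta(1+u)^{a/2}$. With the Cauchy--Schwarz inequality it gives
\begin{equation}\label{E:Round}
|\phi_U-\phi_{U'}|\le C\delta\big((TM_a)^{1/2}+(1+T)^2\big).
\end{equation}
The right-hand side does not depend on $U$, and its $L^2(P)$-norm is at most $C\delta$. The diagram $V'$ has at most $N+(h_0/\delta)^r\le C\delta^{-r}$ points. We now count the distinct ones.

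Consider a shell with $\eta_l\le h_0$; the other shells contain no rounded points. For any $y>0$, it contributes at most $C2^ly/\eta_l^2$ grid points of height at most $y$. It contains at most $\Lambda2^{-la}y^{-(r-1)}$ points of $V$ of larger height. The choice $y^r=\eta_l^22^{-l(1+a)}$ bounds the number of its distinct rounded points by
\[
C\,\delta^{-2(r-1)/r}\,2^{l((r-1)/r-a)} .
\]
Let $R\ge1$, and sum over the shells with $2^l<R$. Since $a<(r-1)/r$, the number of distinct points of $V'$ is at most
\begin{equation}\label{E:Count}
C\delta^{-r/(r-1)}+C\delta^{-2(r-1)/r}R^{(r-1)/r-a}+N_R .
\end{equation}
Here $N_R$ is the number of $v\in V$ with $1+u_v\ge R$ and $p_v\ge\delta(R/2)^{a/2}$. Since $V\in\cV_\Lambda$,
\[
N_R\le C\delta^{-(r-1)}R^{-a(r+1)/2}.
\]
For $R=R(\delta):=\delta^{-2(r-2)/(2+ar)}$, the last two terms in \eqref{E:Count} are both at most $C\delta^{-\theta}$. Now apply Lemma~\ref{L:Finite} to the functions $\phi_{U'}$, and widen the brackets by \eqref{E:Round}.
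\end{proof}

For the last proof we recall three maximal inequalities from \cite[Lemma 19.33, Corollary 19.35 and Lemma 19.36]{vdV}. Let $\xi_1,\ldots,\xi_k$ be i.i.d. For a class $\cH$, put
\[
e_k(\cH)=\frac1{\sqrt k}\,\E\sup_{h\in\cH}\max_{j\le k}\Big|\sum_{i\le j}\big(h(\xi_i)-\E h(\xi_1)\big)\Big|,\qquad I(\delta)=\int_0^\delta\sqrt{1+H(y,\cH)}\,\diff y .
\]
If $\cH$ has the envelope $\Phi$, then
\begin{equation}\label{E:MaxA}
e_k(\cH)\le C\,I(\|\Phi\|_2).
\end{equation}
If $\|h\|_2<\delta$ and $|h|\le b$ for all $h\in\cH$, then
\begin{align}
e_k(\cH)&\le C\,I(\delta)\Big(1+\frac{b\,I(\delta)}{\delta^2\sqrt k}\Big),\label{E:MaxB}\\
e_k(\cH)&\le C\delta\sqrt{\log(1+\#\cH)}+C\frac b{\sqrt k}\log(1+\#\cH).\label{E:MaxC}
\end{align}
In \cite{vdV} these are stated for $j=k$. By symmetrization and L\'evy's inequality, the maximum over $j$ costs only a constant factor.

\begin{proof}[Proof of Theorem~\ref{T:Maximal}]
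We may assume that $n$ is large.

{\it Step 1: Reduction to finite dependence.} Let $\ell=\lceil\log n/\log(1/\varrho)\rceil$. By \eqref{E:Coupling}, replacing each $X_i$ with $\wt X_i=X_i^{(\ell)}$ changes the expectations in question by $O(n^{-1/2})$. The sequence $(\wt X_i)$ is stationary with marginal law $P$. Its terms are independent along each residue class modulo $\ell$.

{\it Step 2: The case $\gamma\le1/2$.} Here $a<(r-1)/r$ and $\theta\ge2$. We claim that for $k\ge2$ independent observations
\begin{equation}\label{E:Slow}
e_k(\cF_\Lambda)\le Ck^{1/2-\gamma}(\log k)^{3/2}.
\end{equation}
Summing over the $\ell$ residue classes then gives the bound $Cn^{1/2-\gamma}\ell^\gamma(\log n)^{3/2}\le C\sqrt n\rho_n$.

To prove \eqref{E:Slow}, put
\[
R_*=k^{(1-\beta)/(1+a)},\qquad\delta_*=k^{-(\gamma+\beta)/2},\qquad K_*=k^{1+\beta-\gamma}.
\]
From $\gamma+\beta=\beta(2+ar)/(1+a)$ one checks that
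\[
R_*=R(\delta_*),\qquad K_*=\delta_*^{-\theta},\qquad R_*^{-a}=k^{\beta-\gamma},\qquad\delta_*\sqrt{K_*}=k^{1/2-\gamma}.
\]
Given $V\in\cV_\Lambda$, keep its $N_*=\lceil k^{\gamma(1+\beta)}\rceil$ highest points. Among the others, delete those with $1+u_v\ge R_*$ and $p_v<k^{-\beta}$. Let $U^\circ=(V^\circ,|V|^r-|V^\circ|^r)$ be the result. Lemma~\ref{L:Move}, with $\eta(u)=k^{-\beta}R_*^{-a}(1+u)^a$, gives
\[
|\phi_V-\phi_{U^\circ}|\le Ck^{-\gamma}\big(M_a+(1+T)^2\big).
\]
This error contributes at most $Ck^{1/2-\gamma}$ to $e_k$. It remains to treat the class $\cF^\circ$ of all the $\phi_{U^\circ}$.

The diagram $V^\circ$ has at most $N_*+\Lambda R_*^{-a}k\le CK_*$ points with $1+u_v\ge R_*$. Here we used that $\gamma(1+\beta)\le1+\beta-\gamma$ for $\gamma\le1/2$. The proof of Theorem~\ref{T:Entropy} applies to $\cF^\circ$ and gives the same entropy bound. For $\delta\le\delta_*$ we use \eqref{E:Count} with $R=R_*$ instead, and obtain
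\[
H(\delta,\cF^\circ)\le C\big(\delta^{-r/(r-1)}+K_*(\delta_*/\delta)^{2(r-1)/r}\big)\log(2/\delta).
\]
Both exponents are smaller than $2$. Splitting the entropy integral at $\delta_*$, we find
\[
I(C)\le C+C\delta_*\sqrt{K_*\log k}+C\sqrt{\log k}\int_{\delta_*}^1\delta^{-\theta/2}\,\diff\delta\le C\delta_*\sqrt{K_*}\,(\log k)^{3/2}.
\]
Now \eqref{E:MaxA} proves \eqref{E:Slow}.

{\it Step 3: The case $\gamma>1/2$.} Since $M_a$ increases with $a$, we may decrease $a$ so that $a<(r-1)/r$ while still $\gamma>1/2$. Let $\delta_0\ge1$ be a constant which exceeds the diameter of $\cF_\Lambda$ in $L^2(P)$. By Theorem~\ref{T:Entropy}, there is a $\kappa\in(0,1)$ with $H(\delta,\cF_\Lambda)\le C\delta^{-2+2\kappa}$ for $\delta\le\delta_0$. As $0\in\cF_\Lambda$, it suffices to prove \eqref{E:Modulus} for $\delta\le\delta_0$.

Clip all functions at $\pm b$, where $b=n^{1/3}$. The envelope has a fourth moment, so this changes the expectation by at most $C\sqrt n\,b^{-3}=Cn^{-1/2}$. Clipping increases neither distances, nor entropies, nor the coupling error.

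Put $\delta_l=2^{-l}\delta_0$. Let $l_0$ be the largest index with $\delta_{l_0}\ge\delta$, and let $l_1$ be the smallest index with $\delta_{l_1}^\kappa\le1/\log n$.

\emph{Fine scales.} Consider the differences of two clipped functions which have norm at most $\delta_{l_1}$. For this class $I(2\delta_{l_1})\le C/\log n$. Moreover $b\delta_{l_1}^{-2}\sqrt{\ell/n}\to0$. Applying \eqref{E:MaxB} to each residue class, we see that the expected supremum of $|G_n|$ over this class and over $s$ is at most
\[
C\sqrt\ell/\log n\le C(\log n)^{-1/2}.
\]
This finishes the proof if $l_0\ge l_1$.

\emph{Coarse scales.} Let $l_0<l_1$. For $l_0\le l\le l_1$ choose a $\delta_l$-net of the clipped class with log-cardinality at most $C\delta_l^{-2+2\kappa}$. Let $\pi_l$ be a nearest-point map onto it. If $\|\phi-\phi'\|_2\le\delta$, then $\phi-\phi'$ is a signed sum of the following terms:
\begin{itemize}
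\item the two fine-scale differences $\phi-\pi_{l_1}\phi$ and $\phi'-\pi_{l_1}\phi'$;
\item the link $\pi_{l_0}\phi-\pi_{l_0}\phi'$, of level $l_0$;
\item the links $\pi_l\phi-\pi_{l-1}\phi$ and $\pi_l\phi'-\pi_{l-1}\phi'$, of level $l$, for $l_0<l\le l_1$.
\end{itemize}
A link $h$ of level $l$ satisfies $\|h\|_2\le3\delta_l$. The logarithm of the number of these links is at most $C\delta_l^{-2+2\kappa}$.

For $1\le j<\ell$, the diagram $X_j^{(j)}$ is independent of $\wt X_0$. By \eqref{E:Coupling}, $h(X_j^{(j)})$ is within $C\varrho^j$ of $h(\wt X_j)$ in $L^2$. Therefore
\[
|\Cov(h(\wt X_0),h(\wt X_j))|\le C\min\{\delta_l^2,\delta_l\varrho^j\}.
\]
So the centered sum of $h$ over a block of $\ell$ consecutive indices has variance at most $C\ell(l+1)\delta_l^2$. It is bounded by $C\ell b$. The odd blocks are i.i.d., and so are the even blocks. An incomplete block contributes at most $C\ell b/\sqrt n$. By \eqref{E:MaxC}, the links of level $l$ thus contribute at most
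\[
C\sqrt{l+1}\,\delta_l^\kappa+C\frac{\ell b}{\sqrt n}\,\delta_l^{-2}.
\]
The sum over $l_0\le l\le l_1$ is at most $C\delta^{\kappa/2}+Cn^{-1/6}(\log n)^{1+2/\kappa}$. This proves \eqref{E:Modulus}.
\end{proof}

\end{document}
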